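# Learning analytic rate laws in stable kinetic systems: The value of a new experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal methods for kinetic systems rely on heterogeneous experiments, which raises the question of how much a new experiment is worth compared with more measurements. We answer it for an analytic rate law depending on $k$ species of a larger, partly hidden network that relaxes to a linearly stable steady state with Diophantine eigenvalues. Given $m$ experiments with $n$ noisy measurements each, where $\log\log n\le m\le n$, the minimax error $\delta$ for predicting the law on a fixed box satisfies
$$\log(1/\delta)\asymp\min\{(m\log n)^{1/k},\ \log n\}$$
up to powers of $\log\log n$. Until the rate saturates, the sample size therefore enters as $n^m$ rather than $mn$, and hidden species do not change the exponent. The lower bound allows full knowledge of the remaining network and sequentially chosen interventions under which the system relaxes exponentially. The upper bound is attained by an invariance test that models only the target, applied to small random perturbations of the steady state. Initial values from a fixed distribution suffice if the $k$ slowest modes are visible in the $k$ species. For an irreducible Jacobian with nonzero principal minors, both spectral conditions hold for almost every stable choice of the species' time scales.

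## Introduction

Differential equations are the standard description of biochemical, physiological and ecological dynamics, and they are now often estimated from time series. A fitted model is useful if it predicts experiments that have not been run. Pfister, Bauer and Peters (2019) proposed to obtain such models through invariance, building on Peters et al. (2016). Their method, CausalKinetiX, models one target species and favors rate laws that hold in all available experiments. In their simulations, a fixed number of trajectories is more informative when it is spread over more experimental conditions. Their consistency theorem does not quantify this effect. It keeps the number of experiments fixed and, in order to recover the causal parents, assumes that the invariant law is unique.

Much of the related theory concerns uniqueness. A model with $r$ parameters needs at most $2r+1$ generic noise-free experiments (Sontag, 2002), and a finite dictionary is identified either by almost every input or by none (Boullé et al., 2026). An analytic vector field can be determined by one trajectory, for example on a sufficiently large chaotic attractor or along a planar spiral (Scholl et al., 2023; Shumaylov et al., 2025). Quantitative nonparametric results require data that explore the state space: a mixing attractor (Shumaylov et al., 2025), a full ball of initial values (Pan and Bölcskei, 2026), or trajectories covering the domain (Schötz and Siebel, 2024). A laboratory usually has a few relaxation curves of a partly observed network, and regression on biological time series can be severely ill-conditioned (Feng et al., 2026).

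Here, we determine the minimax rate for this situation, up to iterated logarithms in the exponent, under analyticity and a generic condition on the steady state. The rate gives the exchange rate between experiments and measurements. It also shows that the central simplification of CausalKinetiX, leaving the covariates unmodeled, costs nothing at this level of precision.

## Results

**Fitting the data versus learning the law.** We consider a system $\dot X_t=F(X_t)$ of $d$ species whose target $Y=X^1$ satisfies
$$\dot Y_t=f(X_t^S),\qquad |S|=k,\tag*{[1]}$$
in every experiment. All mechanisms are analytic. Species other than $Y$ and those in $S$ may be hidden, and feedback is allowed. The data constrain $f$ directly on only $m$ curves, whereas an unseen experiment may set the covariates to any value. We therefore measure the error uniformly on a box. Let $\delta$ be the smallest error achievable with $m$ experiments of $n$ measurements each (Methods).

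**The exchange rate between experiments and measurements.** Suppose that the system relaxes to a linearly stable steady state with Diophantine eigenvalues, and put
$$\Lambda:=\min\{(m\log n)^{1/k},\ \log n\}.$$
We prove that, for large $n$ and all $1\le m\le n$,
$$c\,\frac{\Lambda^{m/(m+1)}}{(\log\log n)^4}\ \le\ \log\frac1\delta\ \le\ C\,\Lambda\log\log n\tag*{[2]}$$
(Theorem 1). If $m\ge\log\log n$, then $\Lambda^{1/(m+1)}\le e$, so the two sides agree up to a factor $C(\log\log n)^5$.

Repeating one experiment $m$ times replaces $n$ by $mn$, which barely changes $\Lambda$. Running $m$ different experiments replaces $n$ by $n^m$, until the gain saturates at $m=(\log n)^{k-1}$. For $k\ge2$, reaching accuracy $\delta$ with one experiment requires $\log n\ge(\log1/\delta)^{k-o(1)}$. With $(\log1/\delta)^{k-1}$ experiments, $\log n=(\log1/\delta)^{1+o(1)}$ is enough.

**Modeling only the target is enough.** The limit on accuracy in [2] applies to an experimenter who measures every species, knows all other mechanisms, and chooses interventions sequentially, subject to exponential relaxation. The guarantee in [2] is attained by any function that passes a test of the invariance [1]. This test uses neither the hidden species nor the dynamics of the covariates. Small random perturbations of the steady state suffice as experiments. If the $k$ slowest modes are visible in $X^S$, the initial values may instead come from any fixed bounded density with compact support in the basin of attraction.

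**Recovering the causal parents.** For a fixed system with Diophantine eigenvalues, one random initial value is enough for consistency. With probability tending to one, the test accepts exactly those sets of measured species that contain all causal parents of $Y$. In particular, it rejects every set if a parent is hidden. A small pulse on a single species is also enough if it excites every mode (Theorem 2). For these systems, uniqueness of the invariant law need not be assumed.

**The conditions are generic.** Fix any mechanisms whose Jacobian at the steady state has nonzero principal minors, and give species $j$ a time scale, $\dot X^j=h_jF_j(X)$. The eigenvalues are Diophantine for almost every $h$. If the Jacobian is also irreducible, the visibility and excitation conditions hold for almost every $h$ as well (Proposition 3). For mass-action kinetics, the substitution $x^j\mapsto x^j/h_j$ turns a change of $h$ into a change of rate constants within the same reaction network.

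**Random experiments imitate ideal ones.** The main difficulty is that a trajectory mixes all $d$ modes of the network, so a direct argument gives the exponent $1/d$. We first construct ideal experiments that excite only $k$ modes, with complex roots of unity as amplitudes. They cannot be performed, but they are easy to invert. We then show that independent real experiments are nearly as well conditioned as any complex ones (Lemma 5). A determinant estimate controls most singular values, and each new batch of experiments removes most of the directions that remain poorly determined. This is a quantitative counterpart of the zero–one law of Boullé et al. (2026). For polynomials on one exponential curve, sharp inequalities are due to Coman and Poletsky (2010) and Kadyrov and Lawrence (2014). Binyamini (2015) uses minors to control polynomials along one trajectory.

## Discussion

For stable analytic systems, heterogeneity and replication are different resources. Their effect is summarized by $m\log n$, and the relevant dimension is the number of variables in the rate law.

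The result is asymptotic, and its constants depend on the whole network. For bounded $m$ and $k<d$, we locate the exponent of $\log n$ only between $m/(k(m+1))$ and $1/k$. The designs attaining [2] perturb all species, although the perturbations of hidden species need not be known. Analyticity is essential, since a smooth law can be changed freely away from the observed curves. Sustained oscillations are not covered, and neither are systems with conserved quantities, such as the Maillard example of Pfister et al. (2019).

## Methods

We write $|\cdot|$ for the maximum norm. Products and exponentials of vectors are taken componentwise.

### Analytic kinetic models

Let $\mathcal X=[-1,1]^d$. Fix $\eta\in(0,1]$ and $B>0$, and let $\Omega\subset\mathbb C^d$ be the open $\eta$-neighborhood of $\mathcal X$. Put $\|g\|_\Omega=\sup_\Omega|g|$ and $\|g\|_\infty=\sup_{\mathcal X}|g|$. The model $\mathcal H(S)$ consists of the holomorphic functions on $\Omega$ that are real on $\mathcal X$, depend only on $x^S$, and satisfy $\|g\|_\Omega\le B$. Let $\mathcal H=\mathcal H(\{1,\dots,d\})$.

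Fix a reference system $F^0\in\mathcal H^d$ with $\|F^0\|_\Omega\le B/2$, $f^0:=F^0_1\in\mathcal H(S)$ and $F^0(0)=0$. The eigenvalues of $J=DF^0(0)$ are assumed to have negative real parts. Fix also a distribution $\nu$ with bounded density and compact support, such that the trajectories of $F^0$ from its support stay in the interior of $\mathcal X$ and converge to $0$. The unknown system lies in
$$\mathcal F=\{F\in\mathcal H^d:\ F_1\in\mathcal H(S),\ F(0)=0,\ DF(0)=J,\ \|F-F^0\|_\Omega\le\kappa\}.$$
We write $f=F_1$. The causal parents $\mathbf{PA}\subseteq S$ are the variables on which $f$ depends.

We take $\kappa\in(0,B/2]$ so small that, for every $F\in\mathcal F$, all trajectories starting in the support of $\nu$ or near $0$ stay in $\mathcal X$ and converge to $0$ at a common exponential rate. This is possible because $F(x)=Jx+O(|x|^2)$ uniformly. A quadratic Lyapunov function gives a common attracting neighborhood, and Gronwall's inequality covers the bounded time needed to reach it.

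### Data format and experimental designs

Each experiment $e=1,\dots,m$ is measured at $n$ times, with independent $\mathcal N(0,\sigma^2)$ errors on the measured species, where $\sigma>0$. For the upper bounds, the times are $l(\log n)/n$ for $l=1,\dots,n$, and the initial values are independent with one of two distributions.

- **(D1)** The fixed distribution $\nu$.
- **(D2)** The uniform distribution on $[-\rho,\rho]^d$, where $\rho$ is given by [6] with $N=(\log n)/40$.

For the lower bound, each experiment may be chosen using earlier data and independent randomness. The experimenter selects the initial value and any $n$ times in $[0,\infty)$, may replace any of $F_2,\dots,F_d$ by other elements of $\mathcal H$, and measures all species. Such a design is *admissible* if, for every $F\in\mathcal F$, its trajectories satisfy
$$X_t\in\mathcal X\quad\text{and}\quad|\dot X_t|\le C_0e^{-c_0t}\qquad(t\ge0).\tag*{[3]}$$
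Here $C_0,c_0>0$ are any fixed constants for which (D1) and (D2) are admissible. The minimax error $\delta$ is the infimum of the bounds on $\|\hat f-f\|_\infty$ that some admissible design and estimator guarantee with probability $3/4$ for every $F\in\mathcal F$.

### Model scoring

The test adapts the integrated regression used in CausalKinetiX.

- **(M1)** *Smooth.* Split $[0,\log n]$ into $\lfloor\sqrt n\rfloor$ equal intervals. On each, let $\hat X^{(e)}$ be the average of the measurements, clipped to $[-1,1]$.
- **(M2)** *Score.* For $g\in\mathcal H$ depending only on measured species, put
$$T(g)=\max_e\sup_{t\le\log n}\Big|\hat Y^{(e)}_t-\hat Y^{(e)}_0-\int_0^tg(\hat X^{(e)}_s)\,ds\Big|.$$
- **(M3)** *Test.* Accept $g$ if $T(g)\le n^{-1/6}$. Accept a set $S'$ of measured species if some $g\in\mathcal H(S')$ is accepted.

# Supplementary Information

SI 1 states the results precisely. SI 2 proves the upper bounds, SI 3 the lower bound, and SI 4 the genericity of the conditions. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the objects fixed in Methods, and not on $m$, $n$ or $F\in\mathcal F$.

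## SI 1. Precise formulation of the results

Let $\lambda=(\lambda_1,\dots,\lambda_d)$ be the eigenvalues of $J$, with $0>\operatorname{Re}\lambda_1\ge\dots\ge\operatorname{Re}\lambda_d$.

- **(A1) Diophantine eigenvalues.** There are $c,\tau>0$ such that $|\beta\cdot\lambda|\ge c|\beta|^{-\tau}$ for all $\beta\in\mathbb Z^d\setminus\{0\}$.

Under (A1) the eigenvalues are distinct. Let $V$ be a matrix whose columns are corresponding eigenvectors.

- **(A2) Visible slow modes.** The submatrix of $V$ with rows $S$ and columns $1,\dots,k$ is invertible.

Condition (A2) is automatic if $k=d$.

**Theorem 1 (minimax rate).** *Assume (A1). For all sufficiently large $n$ and all $1\le m\le n$, the following hold.*

*(i) Let $Y$ and the species in $S$ be measured. Use (D2), or use (D1) and assume (A2). For every $F\in\mathcal F$, with probability at least $1-C/\log\log n$, the function $f$ is accepted and every accepted $g\in\mathcal H(S)$ satisfies*
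$$\|g-f\|_\infty\le\exp\big(-c\Lambda^{m/(m+1)}/(\log\log n)^4\big).$$

*(ii) For every admissible design and estimator $\hat f$, there is $F\in\mathcal F$ with $F_j=F_j^0$ for $j\ge2$ such that, with probability at least $1/3$,*
$$\|\hat f-f\|_\infty\ge\exp(-C\Lambda\log\log n).$$

**Theorem 2 (causal parents).** *Assume (A1). Fix $F\in\mathcal F$ and any set $O\ni1$ of measured species.*

*(i) Under (D1), for any sequence $1\le m_n\le n$, with probability tending to one the accepted subsets of $O$ are exactly those containing $\mathbf{PA}$.*

*(ii) Suppose that $V^{-1}$ has no zero entry. Then the same conclusion holds for a single experiment in which any one species is displaced from the steady state by a fixed, sufficiently small nonzero amount. In this experiment, with probability tending to one, every accepted $g$ satisfies $\|g-f\|_\infty\le\exp(-c(\log n)^{1/d}/(\log\log n)^4)$.*

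If $\mathbf{PA}\subseteq O$ and (A2) holds for $\mathbf{PA}$, then under (D1) any accepted function of the smallest accepted set attains the bound of Theorem 1(i) with $k=|\mathbf{PA}|$, with probability tending to one.

**Proposition 3 (generic time scales).** *Let $J_0$ be a real matrix with all principal minors nonzero. For almost every $h\in(0,\infty)^d$, the eigenvalues of $\operatorname{diag}(h)J_0$ satisfy (A1). If $J_0$ is also irreducible, then for almost every $h$ every square submatrix of $V$ is invertible. In that case (A2) holds for every $S$, and $V^{-1}$ has no zero entry.*

## SI 2. Upper bounds

### Intermediate results

For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients. We use the standard fact that, in degree $q$, this norm, the supremum on a fixed real cube and the supremum on a fixed polydisc agree up to factors $C^q$.

**Lemma 4.** *Let $\zeta$ be a random vector in $\mathbb C^d$ with $|\zeta|\le R$, such that $V\zeta$ is real and has a density bounded by $R$. There is $C_1=C_1(V,R)$ such that every polynomial $p$ of degree at most $q$ satisfies*
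$$\mathbb E\log|p(\zeta)|\ge\log|p(z)|-C_1q\qquad\text{for all }z\in\mathbb C^d,\ |z|\le R.$$

**Proof.** We may assume that $p$ is nonconstant. Let $\mathcal B$ be a real cube containing the support of $V\zeta$, and let $\tilde p=p\circ V^{-1}$. The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_{\mathcal B}|\tilde p|\le\big(4d\operatorname{vol}\mathcal B/\operatorname{vol}E\big)^q\sup_E|\tilde p|$$
for measurable $E\subseteq\mathcal B$. It extends to complex coefficients by applying it to $\operatorname{Re}(e^{i\theta}\tilde p)$. Hence $\mathbb P(|p(\zeta)|\le e^{-s}\sup_{\mathcal B}|\tilde p|)\le Ce^{-s/q}$. Integrate over $s\ge0$ and use $|p(z)|\le C^q\sup_{\mathcal B}|\tilde p|$. ∎

**Lemma 5 (random designs imitate complex designs).** *Let $\mathcal P$ be a complex Hilbert space of dimension $D$. Let $A(z):\mathcal P\to\mathbb C^K$ be linear maps whose entries are polynomials of degree at most $Q$ in $z\in\mathbb C^d$, with operator norm at most $1$ for $|z|\le R$. Suppose that some points $z_1,\dots,z_w$ with $|z_e|\le R$ satisfy*
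$$\|P\|\le e^a\max_{e\le w}\|A(z_e)P\|\qquad(P\in\mathcal P).$$
*Let $b\ge1$ be an integer, and let $\zeta_1,\dots,\zeta_{bw}$ be independent and as in Lemma 4. Then there is a random $Z\ge0$ such that*
$$\|P\|\le e^Z\max_{e\le bw}\|A(\zeta_e)P\|\quad(P\in\mathcal P),\qquad \mathbb EZ\le bD^{1/b}\big(a+C_1Q+\log(2wK)\big).$$

**Proof.** Divide the random points into $b$ batches of size $w$. Let $\mathbf A_j$ be $w^{-1/2}$ times the stack of the maps $A(\zeta_e)$ in batch $j$. Its singular values are at most $1$.

Fix a subspace $W$ of dimension $p\ge1$ and an orthonormal basis of it. If the random points are replaced by $z_1,\dots,z_w$, all $p$ singular values of $\mathbf A_j|_W$ are at least $w^{-1/2}e^{-a}$. By Cauchy–Binet, the squared product of the singular values is the sum of the squared moduli of the $p\times p$ minors. There are at most $(wK)^p$ minors, so one of them has modulus at least $(e^{-a}/(wK))^p$ at $(z_1,\dots,z_w)$.

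If this minor uses $l_e$ rows belonging to the $e$th point, its degree in that point is at most $l_eQ$, and $\sum_el_e=p$. Apply Lemma 4 to one point after another. Since the product of the singular values dominates every minor,
$$\mathbb E\sum_{i=1}^p\log\frac1{\sigma_i(\mathbf A_j|_W)}\le pL,\qquad L:=a+C_1Q+\log(wK).\tag*{[4]}$$

Put $p_0=D$ and $p_j=\lceil D^{1-j/b}\rceil-1$ for $1\le j\le b$. This sequence is nonincreasing, $p_b=0$, and $p_{j-1}\le D^{1/b}(p_j+1)$. We define subspaces $\mathcal P=W_0\supseteq\dots\supseteq W_b=\{0\}$ with $\dim W_j=p_j$. If $p_j=p_{j-1}$, let $W_j=W_{j-1}$ and $s_j=1$. Otherwise, let $W_j$ be spanned by right singular vectors for the $p_j$ smallest singular values of $\mathbf A_j|_{W_{j-1}}$, and let $s_j$ be the next singular value.

The space $W_{j-1}$ is independent of batch $j$, so [4] applies conditionally. Its summands are nonnegative, and when $p_j<p_{j-1}$, at least $p_j+1$ of them are at least $\log(1/s_j)$. Thus in both cases
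$$\mathbb E\log(1/s_j)\le D^{1/b}L.\tag*{[5]}$$

Let $\pi_j$ be the orthogonal projection onto $W_j$. For $P\in\mathcal P$, put $\varepsilon=\max_e\|A(\zeta_e)P\|$ and $\Delta_j=\|P-\pi_jP\|$. The singular value decomposition gives
$$s_j\|\pi_{j-1}P-\pi_jP\|\le\|\mathbf A_j\pi_{j-1}P\|\le\varepsilon+\Delta_{j-1}.$$
Therefore $\Delta_j+\varepsilon\le(2/s_j)(\Delta_{j-1}+\varepsilon)$. Since $\Delta_0=0$ and $\Delta_b=\|P\|$, the lemma follows from [5] with $Z=\sum_j\log(2/s_j)$. ∎

**Lemma 6 (a complex design).** *Let $\mu\in\mathbb C^k$ consist of $k$ of the eigenvalues, and assume (A1). Let $Q\ge2$ and $1\le M\le Q$ be integers, and put $K=(\lfloor Q/M\rfloor+1)^k$. There are $s_0,\dots,s_{K-1}\in[0,1]$ such that every polynomial $P$ of degree at most $Q$ in $k$ variables satisfies*
$$\|P\|\le e^{CK\log Q}\max_{\omega,j}|P(e^{s_j\mu}\omega)|,$$
*where $\omega$ runs over the $M^k$ vectors of $M$th roots of unity.*

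**Proof.** Write $P(u)=\sum_\beta p_\beta u^\beta$, and let $\varepsilon$ be the maximum on the right. Take $s_j=js$ with $s=c/(K+Q)$, where $c\le1$ is small enough that $|s\beta\cdot\mu|\le1/2$ for all exponents $\beta$. The nodes $x_\beta=e^{s\beta\cdot\mu}$ have modulus at most $2$. By (A1), their mutual distances are at least $Q^{-C}$.

Fix $\alpha$. Averaging $\omega^{-\alpha}P(e^{s_j\mu}\omega)$ over $\omega$ gives
$$\Big|\sum_{\beta\equiv\alpha\ (\mathrm{mod}\ M)}p_\beta x_\beta^j\Big|\le\varepsilon\qquad(0\le j<K).$$
The sum has at most $K$ terms. The Lagrange polynomial equal to $1$ at $x_\alpha$ and $0$ at the other nodes of the sum has degree less than $K$, and the moduli of its coefficients sum to at most $(3Q^C)^K$. Combining the inequalities with these coefficients yields $|p_\alpha|\le(3Q^C)^K\varepsilon$. There are at most $(Q+1)^k$ exponents $\alpha$, so the claim follows. ∎

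The next lemma is the main step. It shows that approximate invariance along the observed curves implies approximate equality on the whole box. For large $N$, define
$$Q=\Big\lfloor\frac{\min\{(mN)^{1/k},N\}^{m/(m+1)}}{(\log N)^4}\Big\rfloor,\qquad\rho=e^{-4N/Q}.\tag*{[6]}$$
As $N\to\infty$, we have $Q\to\infty$ and $Q=o(N)$, uniformly in $m$.

**Lemma 7 (stability).** *Assume (A1), let $F\in\mathcal F$, and let $S$ be any set of $k$ species. Use (D2) with the $\rho$ of [6], or use (D1) and assume (A2) for $S$. For large $N$, the following holds with probability at least $1-C/\log N$. Every holomorphic $G$ on $\Omega$ that depends only on $x^S$ and satisfies*
$$\|G\|_\Omega\le1,\qquad|G(X_t^{(e)})|\le e^{-3N}\quad(e\le m,\ 0\le t\le N)$$
*also satisfies $\|G\|_\infty\le e^{-cQ}$.*

**Proof.** *Step 1: linearizing coordinates.* By (A1), the eigenvalues are nonresonant, and they lie in an open half-plane. Poincaré's theorem (Ilyashenko and Yakovenko, 2008, §5) then gives a unique local biholomorphism $\Psi$, tangent to the identity at $0$, with $F(\Psi(x))=D\Psi(x)Jx$. By uniqueness, $\Psi$ is real. The majorant proof bounds $\Psi$ on a polydisc in terms of $J$, $B$ and $\eta$ only, so the estimates below are uniform over $\mathcal F$. Put $\Phi(z)=\Psi(Vz)$. For $|z|\le c$, the curve $t\mapsto\Phi(e^{t\lambda}z)$ solves the system.

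Under (D1), choose a fixed $t_0$ at which all trajectories are close to $0$, and set
$$\zeta_e=e^{-t_0\lambda}\Phi^{-1}(X^{(e)}_{t_0}),\qquad t_1=\frac{\log(1/\rho)}{|\operatorname{Re}\lambda_1|},\qquad r=e^{t_1\lambda}.$$
For large $N$, we have $t_0\le t_1\le N-1$.

Under (D2), set $\zeta_e=\Phi^{-1}(X_0^{(e)})/\rho$, $t_1=0$ and $r=(\rho,\dots,\rho)$. In this case renumber the eigenvalues so that the submatrix in (A2) is invertible. This is possible because the rows of $V$ are independent.

In both cases,
$$X^{(e)}_{t_1+s}=\Phi(re^{s\lambda}\zeta_e)\quad(s\ge0),\qquad\rho^C\le|r_i|\le\rho,\qquad|r_j|\le|r_i|\quad(i\le k<j).\tag*{[7]}$$
The $\zeta_e$ are independent and satisfy the hypothesis of Lemma 4 with a fixed $R\ge1$. For (D1), the density bound follows from Liouville's formula for the flow up to time $t_0$. For (D2), it follows because $D\Psi^{-1}$ is close to the identity.

*Step 2: reduction to polynomials in $k$ variables.* The map $\varphi(u)=\Phi(u,0)^S$, $u\in\mathbb C^k$, has invertible derivative at $0$. Hence $y(z)=\varphi^{-1}(\Phi(z)^S)$ is holomorphic and bounded on a fixed polydisc. Since $y(u,0)=u$, on a smaller polydisc
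$$|y_i(z)-z_i|\le C\max_{j>k}|z_j|\qquad(i\le k).$$
Define $\bar y_i(z)=y_i(rz)/r_i$. Then $\bar y(u,0)=u$, and [7] gives $|\bar y(z)|\le C|z|$ for $|z|\le c/\rho$.

Let $\mathcal P$ be the space of polynomials of degree at most $Q$ in $k$ variables, with dimension $D\le(Q+1)^k$. For $P\in\mathcal P$, let $\Theta P$ be the Taylor polynomial of degree $Q$ of $P\circ\bar y$ at $0$. The linear map $\Theta$ depends neither on $G$ nor on the initial values. By construction and Cauchy's estimate,
$$\Theta P(u,0)=P(u),\qquad|\Theta P(z)|\le C_2^Q\|P\|\quad(|z|\le R),\tag*{[8]}$$
for some $C_2\ge1$. In Step 4 we prove that, with probability at least $1-C/\log N$,
$$\|P\|\le e^N\max_e\sup_{0\le s\le1}|\Theta P(e^{s\lambda}\zeta_e)|\qquad\text{for all }P\in\mathcal P.\tag*{[9]}$$

*Step 3: [9] implies the lemma.* Regard $G$ as a function of $x^S$, and define
$$\gamma(u)=G(\varphi(r_1u_1,\dots,r_ku_k)),\qquad H(z)=G(\Phi(rz)^S).$$
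Both are holomorphic and bounded by $1$ on polydiscs of radius $c/\rho$, and $H=\gamma\circ\bar y$ near $0$. Let $P$ be the Taylor polynomial of degree $Q$ of $\gamma$. Since $\bar y(0)=0$, that of $H$ is $\Theta P$. On polydiscs of radius $R$, both Taylor remainders are at most $(C\rho)^Q=C^Qe^{-4N}\le e^{-3N}$.

The hypothesis on $G$ and [7] now give $|\Theta P(e^{s\lambda}\zeta_e)|\le2e^{-3N}$ for $s\in[0,1]$. By [9], $\|P\|\le2e^{-2N}$, so $|\gamma|\le e^{-N}$ on the unit polydisc.

Thus $G\circ\varphi$ is bounded by $e^{-N}$ for $|u|\le\rho^C$, and by $1$ on a fixed polydisc $|u|\le c_1\le1$. Hadamard's three-circles theorem, applied on complex lines through $0$, gives
$$|G(\varphi(u))|\le\exp\Big(-\frac{N\log2}{C\log(1/\rho)}\Big)\le e^{-cQ}\qquad(|u|\le c_1/2).$$
The image of this polydisc contains a fixed polydisc around $0$.

By the two-constants theorem, there is $\theta>0$ with the following property. A holomorphic function bounded by $1$ on the $\eta$-neighborhood of $[-1,1]$, and by $\varepsilon\le1$ on a fixed disc around $0$, is bounded by $\varepsilon^\theta$ on $[-1,1]$. Applying this to the $k$ coordinates in turn gives $\|G\|_\infty\le e^{-c\theta^kQ}$.

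*Step 4: proof of [9].* Write $\ell=\log N$ and choose
$$b=\min\{m,\lceil\ell\rceil\},\qquad M=\min\{Q,\lfloor(m/b)^{1/k}\rfloor\},\qquad w=M^k.$$
Then $bw\le m$. Take $K$ and $s_j$ from Lemma 6 with $\mu=(\lambda_1,\dots,\lambda_k)$, so that $K\le C(1+bQ^k/m)$. Define
$$A(z)P=C_2^{-Q}K^{-1/2}\big(\Theta P(e^{s_j\lambda}z)\big)_{0\le j<K}.$$
By [8], this map has norm at most $1$ for $|z|\le R$. By [8] and Lemma 6, the $w$ points $(\omega,0)$ satisfy the hypothesis of Lemma 5 with $a=C(K\log Q+Q)$.

For either value of $b$, we have $D^{1/b}\le CQ^{k/m}$. Lemma 5 therefore gives [9] with $e^Z$ in place of $e^N$, where
$$\mathbb EZ\le C\ell^3Q^{k/m}\big(Q^k/m+Q\big).$$
Let $\Lambda_N=\min\{(mN)^{1/k},N\}$. By [6],
$$\frac{Q^{k(m+1)/m}}m\le\frac{\Lambda_N^k}{m\ell^4}\le\frac N{\ell^4},\qquad Q^{(m+k)/m}\le\frac{(\Lambda_N^m\Lambda_N^k)^{1/(m+1)}}{\ell^4}\le\frac{Nm^{1/(m+1)}}{\ell^4}\le\frac{2N}{\ell^4}.$$
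Hence $\mathbb EZ\le CN/\ell$, and Markov's inequality gives $\mathbb P(Z>N)\le C/\ell$. ∎

### Proof of Theorem 1(i)

Each average in (M1) has bias at most $Cn^{-1/2}\log n$ and Gaussian error with standard deviation at most $Cn^{-1/4}$. There are at most $dn^{3/2}$ averages. With probability at least $1-1/n$, all smoothed trajectories are therefore uniformly within $n^{-1/5}$ of the true ones.

The functions in $\mathcal H$ are uniformly Lipschitz on $\mathcal X$. On this event, every $g$ scored in (M2) satisfies
$$\Big|T(g)-\max_e\sup_{t\le\log n}\Big|\int_0^t(f-g)(X_s^{(e)})\,ds\Big|\Big|\le Cn^{-1/5}\log n\le n^{-1/6}.$$
In particular, $f$ is accepted whenever its variables are measured.

If $g$ is accepted, these integrals are at most $2n^{-1/6}$ in modulus. The integrand is uniformly Lipschitz in $s$, so averaging over intervals of length $n^{-1/12}$ gives
$$|(f-g)(X_t^{(e)})|\le Cn^{-1/12}\qquad(e\le m,\ t\le\log n).\tag*{[10]}$$
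Take $N=(\log n)/40$, so that $n^{-1/12}=o(e^{-3N})$. Lemma 7, applied to $G=(f-g)/(2B)$, proves the claim. ∎

### Proof of Theorem 2

(i) The derivation of [10] does not require the parents to be measured. Apply Lemma 7 to the set of all $d$ species, for which (A2) is automatic. With probability tending to one, all accepted $g$ satisfy $\|f-g\|_\infty=o(1)$ uniformly.

If $j\in\mathbf{PA}\setminus S'$, there are $x,x'\in\mathcal X$ differing only in coordinate $j$ with $f(x)\ne f(x')$. Every $g\in\mathcal H(S')$ then has $\|f-g\|_\infty\ge|f(x)-f(x')|/2$, so $S'$ is rejected. If $\mathbf{PA}\subseteq S'\subseteq O$, then $f\in\mathcal H(S')$ is accepted.

(ii) Let $X_0=a\mathbf e_i$. For small $a\ne0$, the vector $\zeta=\Phi^{-1}(X_0)=aV^{-1}\mathbf e_i+O(a^2)$ has no zero coordinate. Repeat Steps 1–3 of Lemma 7 as for (D1), with $t_0=0$, $k=d$ and $Q=\lfloor N^{1/d}/(\log N)^4\rfloor$. The deduction of the bound from [9] uses no randomness, and needs only $Q\to\infty$ and $Q=o(N)$.

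Now $\Theta$ is the identity. Lemma 6 with $M=1$, applied to $u\mapsto P(\zeta u)$, gives [9] with the factor $C_\zeta^Qe^{C(Q+1)^d\log Q}$, where $C_\zeta$ depends on $\zeta$. This is at most $e^N$ for large $N$. Together with [10], it proves the error bound, and the statement on accepted sets follows as in (i). ∎

## SI 3. Lower bound

Because of feedback, the data depend nonlinearly on $f$. We show that an experiment can nevertheless be simulated from few linear measurements of $f$. We then use the classical fact that adaptive linear measurements leave a Gaussian prior unchanged in the unmeasured directions (Traub et al., 1988).

### Intermediate result

**Lemma 8.** *Consider an admissible experiment on $F=(f^0+g,F_2^0,\dots,F_d^0)$, where $g$ is a real polynomial. There is an algorithm that evaluates at most $C\log n\log\log n$ linear forms of $g$ and returns a curve $\tilde X$. Each form is determined by the experiment and the previous answers. If $F\in\mathcal F$, then $\sup_{t\ge0}|\tilde X_t-X_t|\le2n^{-2}$.*

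**Proof.** Let $v$ be the vector field after the intervention, and suppose first that $F\in\mathcal F$. Let $L$ be a Lipschitz constant for all of $\mathcal H^d$ on the $\eta/2$-neighborhood of $\mathcal X$. By [3], there is $T_1\le C\log n$ such that $|X_t-X_{t'}|\le n^{-2}$ for $t,t'\ge T_1$.

Let $x\in\mathcal X$ satisfy $|v(x)|\le2C_0e^{-c_0t}$, and let $x(s)$ be the solution from $x$ in complex time. As long as it stays in the $\eta/2$-neighborhood, Gronwall's inequality along rays gives
$$|x(s)-x|\le2C_0e^{-c_0t}|s|e^{L|s|}.$$
For a small constant $c_2$, the right side is at most $\eta/4$ whenever $|s|\le2c_2(1+t)$. The solution is therefore holomorphic and bounded on this disc. Its Taylor polynomial of degree $U$ has error at most $C2^{-U}$ for $|s|\le c_2(1+t)$.

Let $u_0=0$ and $u_{i+1}=u_i+c_2(1+u_i)$. The first $I$ with $u_I\ge T_1$ satisfies $I\le C\log\log n$ and $u_I\le C\log n$. Start from $\tilde x_0=X_0$. On $[u_i,u_{i+1})$, let $\tilde X$ be the Taylor polynomial of degree $U$ of the solution from $\tilde x_i$. Let $\tilde x_{i+1}$ be its end value clipped to $\mathcal X$. After $u_I$, keep $\tilde X$ equal to $\tilde x_I$.

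Clipping does not increase the error. By induction and Gronwall's inequality, the error up to time $u_I$ is at most $CIe^{Lu_I}2^{-U}$, provided that $|v(\tilde x_i)|\le2C_0e^{-c_0u_i}$ at each step. Choose $U=\lceil C\log n\rceil$ so large that this error is below both $n^{-2}$ and $C_0e^{-c_0u_I}/L$. Then [3] supplies the required bound on $v(\tilde x_i)$, which closes the induction.

It remains to count linear forms. Given the Taylor coefficients $a_0,\dots,a_l$ of a solution, $(l+1)a_{l+1}$ is the coefficient of $s^l$ in $v(\sum_{i\le l}a_is^i)$. Its only unknown part is the coefficient of $s^l$ in $g(\sum_{i\le l}a_is^i)$, which is one known linear form of $g$. Thus $IU$ forms suffice. The recursion is defined for every polynomial $g$, whether or not $F\in\mathcal F$. ∎

### Proof of Theorem 1(ii)

Fix $j\in S$. We use the following observation twice. If two data-generating processes have means within $3n^{-2}$ of each other in every admissible experiment, the chain rule bounds their Kullback–Leibler divergence by $Cmn\cdot n^{-4}$. By Pinsker's inequality, their total variation distance tends to zero, also for sequential designs.

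*Case 1: $\Lambda=\log n$.* Compare $f^0$ with $f^0+n^{-C}(x^j)^2$. For large $C$, Gronwall's inequality shows that the trajectories differ by at most $n^{-2}$ up to time $T_1$, and hence by at most $3n^{-2}$ at all times. Under one of the two laws, the error is then at least $n^{-C}/2$ with probability at least $1/2-o(1)$.

*Case 2: $\Lambda=(m\log n)^{1/k}$.* Lemma 8 uses at most $Cm\log n\log\log n$ linear forms for all experiments together. Let $q$ be the least integer for which $\binom{q+k}{k}$ exceeds this bound. Then $q\to\infty$ and $q\le C\Lambda\log\log n$. Put
$$g_\theta(x)=C_3^{-q}(x^j)^2\sum_{\beta_1+\dots+\beta_k\le q}\theta_\beta(x^S)^\beta,$$
with independent standard Gaussian $\theta_\beta$. The event $E=\{\max_\beta|\theta_\beta|\le2^q\}$ has probability tending to one. If $C_3$ is large, then on $E$ the system with $f=f^0+g_\theta$ belongs to $\mathcal F$.

Consider surrogate data in which every trajectory is replaced by $\tilde X$. For $\theta\in E$, their law is within $o(1)$ of the true law in total variation, uniformly in $\theta$.

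In the surrogate model, condition on the measurement noise and the experimenter's randomness. The estimator is then a function of fewer than $\dim\theta$ adaptively chosen linear forms of $\theta$. By induction over these forms and rotation invariance, the component of $\theta$ orthogonal to all of them is standard Gaussian given the answers.

Choose a unit vector $\vartheta$ orthogonal to all the forms, and condition also on the component of $\theta$ orthogonal to $\vartheta$. The remaining coordinate $\xi=\theta\cdot\vartheta$ is standard Gaussian, while $\hat f$ is fixed. By the equivalence of polynomial norms, $\|g_\vartheta\|_\infty\ge C_4^{-q}$. The values of $\xi$ for which
$$\|\hat f-f^0-g_\theta\|_\infty\le(2C_4)^{-q}$$
therefore lie in an interval of length at most $2^{1-q}$.

This event has probability $o(1)$ in the surrogate model, and hence also in the true model with the prior conditioned on $E$. For some $\theta\in E$, the error thus exceeds $(2C_4)^{-q}$ with probability $1-o(1)$. ∎

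## SI 4. Generic time scales

The finiteness used in Step 1 goes back to Friedland (1975), and the irreducibility in Step 2 is classical (Schneider, 1977). Generic simplicity of the eigenvalues was proved for all invertible matrices by Choi et al. (2012).

### Proof of Proposition 3

*Step 1: the Diophantine condition.* Write $H=\operatorname{diag}(h)$, and let $\chi(h)\in\mathbb C^d$ list the nonleading coefficients of $\det(tI-HJ_0)$. Its $l$th component is the homogeneous polynomial
$$(-1)^l\sum_{|A|=l}\det (J_0)_{A,A}\prod_{i\in A}h_i.$$
If $h\ne0$ has support $A$, the component with $l=|A|$ is nonzero. Thus $\chi^{-1}(0)=\{0\}$, and by homogeneity $\chi$ is proper. Its fibers are compact algebraic sets, hence finite. Its Jacobian determinant is therefore not identically zero, so preimages of null sets under $\chi|_{\mathbb R^d}$ are null.

Near a real monic polynomial with distinct roots, use as coordinates the real roots together with the real and imaginary parts of one root from each conjugate pair. For $\beta\ne0$, the real or the imaginary part of $\beta\cdot\lambda$ is a nonzero integer linear form in these coordinates. Locally, the set where $|\beta\cdot\lambda|<|\beta|^{-d-1}$ thus has measure at most $C|\beta|^{-d-1}$. These bounds are summable, and exact resonances form a null set. The Borel–Cantelli lemma gives (A1) for almost every polynomial, and hence for almost every $h$.

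*Step 2: irreducibility.* Let $J_0$ be irreducible, and suppose that $\det(tI-HJ_0)$ factors nontrivially in $\mathbb C[t,h]$. It is homogeneous and not divisible by $t$, so $p(h)=\det(I-HJ_0)$ also factors nontrivially. Since $p$ has degree one in each variable, the factors involve disjoint sets of variables. Thus $\partial_i\partial_j\log p\equiv0$ near $0$ for some $i\ne j$. On the other hand,
$$\partial_i\partial_j\log p=-R_{ij}R_{ji},\qquad R=J_0(I-HJ_0)^{-1}=J_0+J_0HJ_0+\cdots.$$
A shortest path from $i$ to $j$ in the graph of $J_0$ contributes to $R_{ij}$ the monomial of its interior vertices. No other walk contributes this monomial, because the vertices of a shortest path are ordered by their distance from $i$. So $R_{ij}\not\equiv0$, and likewise $R_{ji}\not\equiv0$. This is a contradiction.

*Step 3: monodromy.* Let $\Sigma\subset\mathbb C^d$ be the hypersurface on which $HJ_0$ has a repeated eigenvalue. By Step 2, the monodromy group of the eigenvalues over $\mathbb C^d\setminus\Sigma$ is transitive. It is generated by conjugates of small loops around generic points of the components of $\Sigma$.

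Monic polynomials with at most $d-2$ distinct roots form a set of dimension at most $d-2$. Since $\chi$ has finite fibers, the same holds for its preimage. At a generic point of any component of $\Sigma$, one eigenvalue is therefore double and all others are simple. Each generating loop acts trivially or as a transposition. A transitive group generated by transpositions is the full symmetric group.

*Step 4: minors.* By Step 3, the covering of $\mathbb C^d\setminus\Sigma$ by ordered lists of eigenvalues is connected. Fix a set of rows and an equally large set of columns of $V$. The vanishing of this minor does not depend on the scaling of the eigenvectors, and it defines an analytic subset of the covering. This subset is proper, since $V$ is invertible and some ordering of its columns makes the minor nonzero.

Locally, its projection is thus contained in the zero set of a nonzero holomorphic function, which meets $\mathbb R^d$ in a null set. There are finitely many minors, so all are nonzero for almost every $h$. The statement on $V^{-1}$ follows from Cramer's rule. ∎
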